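\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}

\title[Importance sampling and concentration]{The best importance sampling correction of random walk Metropolis in terms of concentration of measure}
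\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from both sides the best asymptotic variance that random walk Metropolis can reach when it is run on a modified distribution and corrected by importance sampling (IS). Suppose that the target on $\R^d$ has a log-density with Hessian bounded by $L$. Let $S$ be the largest variance of a $1$-Lipschitz function, and set $\kappa=1+LS$. No convexity or isoperimetry is assumed, so the asymptotic variance of the direct chain may be exponential in $\kappa$, or infinite. We show that there is always an importance distribution, with weights at most $2$, under which every square integrable function has asymptotic variance at most $Cd\kappa^2$ times its variance. No importance distribution improves this factor beyond $d\kappa/9$. The proof rests on a dimension-free Poincar\'e inequality with two measures. This is a counterpart under negative curvature of E.~Milman's theorem, and its quadratic form is sharp on Riemannian manifolds. Under exponential concentration, the base chain can also be given a polynomial spectral gap. Finally, we show that repeatedly raising the density where a slow observable varies removes metastability after a number of rounds which depends neither on the dimension nor on the number of modes.
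\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\nu(x)\ud x=e^{-V(x)}\ud x$ be a probability on $\R^d$, known up to its normalising constant, and consider the task of computing expectations $\nu(f)$. If $V$ is smooth and strongly convex, random walk Metropolis (RWM) does this at a cost per effective sample of order $d$ times the condition number \cite{alpw}. Without convexity, one energy barrier can make the cost exponentially large, and one heavy tail can make it infinite.

An old remedy is to run the chain on another distribution $\mu$, in which the barriers have been lowered, and to correct by importance sampling (IS) \cite{hastings,torrie-valleau}. Franks and Vihola \cite{franks-vihola} proved that this is safe when the weights are bounded, and gave examples where it is arbitrarily better than the direct chain. This leaves open how much can be gained for a given target. We show that, for smooth targets, the answer is governed by the concentration of Lipschitz functions.

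\subsection{Importance sampling correction of random walk Metropolis}
The following is our only standing requirement on the target.

\begin{assumption}[Smoothness]\label{a:smooth}
$V\in C^2(\R^d)$, and $-LI\preceq\nabla^2V\preceq LI$ for some $L>0$.
\end{assumption}

We use Gaussian increments with the customary variance $\sigma^2:=1/(Ld)$ per coordinate. For a positive probability density $\mu$, we write $K_\mu$ for the RWM kernel targeting $\mu$, and $w:=\nu/\mu$ for the IS weight.

\begin{algo}[IS correction of RWM]\label{alg:is}
Choose $X_0\in\R^d$.
\begin{enumerate}[(1)]
\item For $k=1,\dots,n$, draw $X'\sim\mathcal N(X_{k-1},\sigma^2I)$. With probability $\min\{1,\mu(X')/\mu(X_{k-1})\}$ set $X_k\leftarrow X'$, and otherwise set $X_k\leftarrow X_{k-1}$.
\item Return $E_n(f):=\sum_{k=1}^nw(X_k)f(X_k)\big/\sum_{k=1}^nw(X_k)$.
\end{enumerate}
\end{algo}

The choice $\mu=\nu$ gives the standard average of the direct chain.

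\subsection{Measuring the efficiency}
For $h\in L^2(\mu)$ with $\mu(h)=0$, the asymptotic variance is
\[
\Var(K_\mu,h):=\lim_{n\to\infty}\frac1n\,\E\Big[\Big(\sum_{k=1}^nh(X_k)\Big)^2\Big],\qquad X_0\sim\mu,
\]
and we set $\Var(K_\mu,h):=\infty$ if $h\notin L^2(\mu)$. Write $\bar f:=f-\nu(f)$. The chain is Harris ergodic \cite{tierney}. By \cite{kipnis-varadhan} and Slutsky's lemma, $\sqrt n\,[E_n(f)-\nu(f)]$ is therefore asymptotically normal with variance $\Var(K_\mu,w\bar f)$, provided that this is finite.

\begin{definition}[Cost per effective sample]
The cost of an importance distribution $\mu$ is
\[
\tau(\mu):=\sup\big\{\Var(K_\mu,w\bar f):f\in L^2(\nu),\ \Var_\nu(f)=1\big\}.
\]
\end{definition}

Asymptotically, $\tau(\mu)$ iterations of Algorithm \ref{alg:is} are worth at least one independent draw from $\nu$, whatever the integrand.

\subsection{The best attainable asymptotic variance}
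The \emph{spread constant} \cite{alon-boppana-spencer} of $\nu$ is
\[
S(\nu):=\sup\{\Var_\nu(g):g\text{ is bounded and $1$-Lipschitz}\},
\]
and we set
\[
\kappa:=1+L\,S(\nu).
\]
For a Gaussian target and the smallest admissible $L$, the number $\kappa-1$ is the usual condition number. In general $S(\nu)\le\tr\Cov(\nu)\le d\,S(\nu)$, so $\kappa$ is finite exactly when $\nu$ has a second moment. The spread constant measures how far apart the massive parts of $\nu$ are. It takes no account of how little mass lies between them.

In this setting, our main result (Theorem \ref{thm:rwm}) gives the following. Here and below, $C$ and $c$ denote positive universal constants.

\begin{corollary}\label{cor:intro}
Suppose Assumption \ref{a:smooth} holds and $\kappa<\infty$.
\begin{enumerate}[(i)]
\item There is an importance distribution $\mu$ with $w\le2$ and $\tau(\mu)\le Cd\kappa^2$.
\item Every importance distribution $\mu$ has $\tau(\mu)\ge d\kappa/9$.
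\end{enumerate}
\end{corollary}

The direct chain admits no such bound. We may have $\tau(\nu)\ge c\,d\,e^{c\kappa}$ with $\kappa$ arbitrarily large, or $\tau(\nu)=\infty$ with $\kappa\le6$ (Appendix \ref{app:examples}). After a suitable reweighting, every smooth target can be integrated at a cost which is linear in $d$ and polynomial in $\kappa$, as if it were strongly log-concave. A single $\mu$ serves all integrands.

Corollary \ref{cor:intro} asserts the existence of $\mu$, and says nothing about the cost of computing it. In Section \ref{sec:greedy} we give a constructive counterpart, in which $\mu$ is built from slow observables of the earlier chains.

\subsection{Previous work}
General IS corrections of Markov chains are analysed in \cite{vihola-helske-franks,franks-vihola}. The choice of $\mu$ is studied for Langevin dynamics in \cite{clsv}, where the optimum for one observable is found explicitly for $d=1$ and numerically in higher dimensions. Polynomial guarantees are known for structured targets. These include tempered RWM for radially symmetric heavy tails \cite{zhou}, simulated tempering for mixtures of translates of a strongly log-concave density \cite{ge-lee-risteski}, and annealed IS for multimodal potentials at low temperature \cite{son}.

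A related problem is the choice of weights in a Poincar\'e inequality. Cui, Tong and Zahm \cite{cui-tong-zahm} identify an optimal matrix-valued weight. An IS correction can only supply a scalar weight, and for this their result gives the constant $\tr\Cov(\nu)$. Under Assumption \ref{a:smooth} that constant is at least $d/(3L)$, even when $\kappa$ is bounded.

On a finite graph, the fastest continuous time chain is dual to a Lipschitz embedding of maximal variance \cite{sbxd}. Its relaxation time is at most of the order of the spread constant times the logarithm of the number of vertices; see \cite{sammer} and \cite[Sect.~7.1]{montenegro-tetali}. For a discretisation of $\R^d$ that logarithm is again at least of order $d$. Olesker-Taylor and Zanetti \cite{olesker-taylor-zanetti} show that an $\eps$-perturbation of the invariant measure on a graph allows relaxation time of order $\mathrm{diam}^2/\eps$. These graph results are the closest to ours, and we take from them the use of duality and random projection. The new point is that a curvature bound removes the dependence on the size of the space.

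For log-concave $\nu$, E.~Milman \cite{milman09} proved that the Poincar\'e constant is comparable with $S(\nu)$. Under a negative curvature bound, concentration implies isoperimetry only if it is Gaussian and strong enough to overcome the curvature \cite{milman10}. We need no such threshold, because we allow a change of measure.

\subsection{Outline}
Section \ref{sec:notation} fixes notation. Section \ref{sec:poincare} states the Poincar\'e inequality with two measures (Theorem \ref{thm:poincare}). Section \ref{sec:rwm} introduces our importance distributions, and bounds the asymptotic variance (Theorem \ref{thm:rwm}) and the spectral gap (Theorem \ref{thm:gap}). Section \ref{sec:greedy} contains the iterative construction (Theorem \ref{thm:greedy}), and Section \ref{sec:discussion} discusses limitations. The proofs are in Appendices \ref{app:poincare}--\ref{app:greedy}, and the examples in Appendix \ref{app:examples}.

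\section{Notation and definitions}\label{sec:notation}

\subsection{Notation}
A probability and its density share a symbol, and $|\cdot|$ is the Euclidean norm. The values of $C$ and $c$ may change from line to line. For a map $G=(g_1,\dots,g_k)$ into $\R^k$, we set
\[
\Var_\pi(G):=\sum_{i=1}^k\Var_\pi(g_i),\qquad\Gamma_G:=\sum_{i=1}^k|\nabla g_i|^2 .
\]
We write $W_p$ for the Wasserstein distances and $\KL(\beta\,|\,\pi)$ for the relative entropy. We recall that
\begin{equation}\label{eq:entropy}
\beta(\psi)\le\KL(\beta\,|\,\pi)+\log\pi(e^\psi)\qquad\text{for measurable }\psi\ge0 .
\end{equation}

\subsection{Definitions}
Let $q$ be the density of $\mathcal N(0,\sigma^2I)$. The Dirichlet form of $K_\mu$ is
\begin{equation}\label{eq:dirichlet}
\cE_\mu(g):=\mu\big(g\,(1-K_\mu)g\big)=\frac12\iint\min\{\mu(x),\mu(y)\}\,q(y-x)\,[g(x)-g(y)]^2\,\ud x\,\ud y .
\end{equation}
The right side is increasing, concave and positively homogeneous in $\mu$. The kernel $K_\mu$ is a positive operator on $L^2(\mu)$ \cite[Lem.~3.1]{baxendale}, and its spectral gap is $\inf_g\cE_\mu(g)/\Var_\mu(g)$. For centred $h\in L^2(\mu)$, the spectral theorem gives the representation
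\begin{equation}\label{eq:variational}
\Var(K_\mu,h)+\mu(h^2)=2\sup_{g\in L^2(\mu)}\{2\mu(hg)-\cE_\mu(g)\},
\end{equation}
on which \cite{franks-vihola} is based. It reduces the study of $\tau(\mu)$ to an inequality with the variance under $\nu$ and the Dirichlet form under $\mu$.

\begin{lemma}\label{lem:tau}
Let $\mu$ be a positive probability density.
\begin{enumerate}[(i)]
\item If $w$ is bounded and $\Var_\nu(g)\le B\,\cE_\mu(g)$ for all $g\in L^2(\mu)$, then $\tau(\mu)\le2B$.
\item If $g$ is bounded and $\Var_\nu(g)>0$, then $\tau(\mu)\ge\Var_\nu(g)/\cE_\mu(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $h=w\bar f$ in \eqref{eq:variational}. The expression in braces is at most $2\Cov_\nu(f,g)-\Var_\nu(g)/B\le B\Var_\nu(f)$.

For (ii), take $h=w\bar g$, which we may assume to be in $L^2(\mu)$. Positivity gives $\Var(K_\mu,h)\ge\mu(h^2)$, so $\Var(K_\mu,h)$ is at least the supremum in \eqref{eq:variational}. Testing with multiples of $g$ shows that this supremum is at least $\Var_\nu(g)^2/\cE_\mu(g)$.
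\end{proof}

\section{A Poincar\'e type inequality from concentration}\label{sec:poincare}

The geometric part of the argument needs only a lower bound on curvature, and we state it on manifolds. The spread constant is then defined with the Riemannian distance.

\begin{assumption}[Curvature]\label{a:curvature}
$\X$ is a complete connected Riemannian manifold, and $\nu=e^{-V}\mathrm{vol}$ is a probability on $\X$, where $V\in C^2$ and $\Ric+\nabla^2V\succeq-L$ for some $L>0$.
\end{assumption}

On $\R^d$, this is the lower bound in Assumption \ref{a:smooth}. We look for a probability $m$ and a constant $A$ such that
\begin{equation}\label{eq:two-measure}
\Var_\nu(g)\le A\int|\nabla g|^2\,\ud m\qquad\text{for all }g\in C_c^\infty(\X).
\end{equation}

\begin{theorem}\label{thm:poincare}
Write $S=S(\nu)$.
\begin{enumerate}[(i)]
\item If Assumption \ref{a:curvature} holds and $S<\infty$, then \eqref{eq:two-measure} holds for some probability $m$ with
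\[
A=C\,S\,(1+LS).
\]
\item There are spaces satisfying Assumption \ref{a:curvature}, with $LS$ arbitrarily large, on which \eqref{eq:two-measure} forces $A\ge c\,S\,(1+LS)$ for every probability $m$.
\end{enumerate}
\end{theorem}

\begin{remark}
We comment on Theorem \ref{thm:poincare}, whose two parts are proved in Appendices \ref{app:poincare} and \ref{app:examples}.
\begin{enumerate}[(i)]
\item Testing \eqref{eq:two-measure} with smoothed Lipschitz functions shows that $A\ge S$ in all cases.
\item Under nonnegative curvature one can take $m=\nu$ and $A=CS$ \cite{milman09}. Under Assumption \ref{a:curvature}, the choice $m=\nu$ may require $A=\infty$.
\item The mechanism is as follows. Two sets of substantial mass are joined by paths of length about $\sqrt S$. These paths may cross a region where the density is smaller by a factor $e^{-CLS}$, which is what slows the direct chain. Reweighting pays only the logarithm of that factor. The difficulty is to serve all pairs of sets with one $m$, and we resolve it by Gaussian averaging, as in Maurey's change of density \cite{maurey}.
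\end{enumerate}
\end{remark}

\section{Window mixtures and random walk Metropolis}\label{sec:rwm}

\subsection{Window mixtures}
The measure $m$ in Theorem \ref{thm:poincare} may be singular, and then a Metropolis chain cannot use it. We therefore replace its points by the \emph{windows}
\[
\rho_z(x)\propto\nu(x)\,e^{-L|x-z|^2},\qquad z\in\R^d .
\]
These are the harmonic windows of umbrella sampling, and also the conditional laws in the proximal sampler \cite{lee-shen-tian}. Let $X\sim\nu$ and $\xi\sim\mathcal N(0,I)$ be independent, and let $\pi$ be the law of $Z:=X+\xi/\sqrt{2L}$. Then $\rho_z$ is the law of $X$ given $Z=z$. We write
\[
v_G(z):=\Var_{\rho_z}(G)
\]
for the variance of a real or vector-valued function within a window.

\begin{definition}\label{def:mixture}
For a probability $m$ on $\R^d$ and $\eps\in(0,1]$, the \emph{window mixture} is
\[
\mu_{m,\eps}:=\frac1{1+\eps}\Big(\nu+\eps\int\rho_z\,m(\ud z)\Big).
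\]
\end{definition}

Any window mixture $\mu$ has $w\le1+\eps$, and hence $\cE_\nu\le(1+\eps)\cE_\mu$ by \eqref{eq:dirichlet}. The ordering of Franks and Vihola \cite[Sect.~3.1]{franks-vihola} then gives, for every $f\in L^2(\nu)$,
\begin{equation}\label{eq:no-harm}
\Var(K_\mu,w\bar f)+\Var_\mu(w\bar f)\le(1+\eps)\big[\Var(K_\nu,\bar f)+\Var_\nu(f)\big].
\end{equation}
Integrands which the direct chain already handles well thus lose little under any of the constructions below.

\subsection{The asymptotic variance}

\begin{theorem}\label{thm:rwm}
Suppose Assumption \ref{a:smooth} holds.
\begin{enumerate}[(i)]
\item If $\kappa<\infty$, there is a probability $m$ such that, for all $\eps\in(0,1]$,
\[
\tau(\mu_{m,\eps})\le\frac C\eps\,d\,\kappa\min\{\kappa,d\}.
\]
\item Every positive probability density $\mu$ satisfies $\tau(\mu)\ge d\kappa/9$.
\end{enumerate}
\end{theorem}

\begin{remark}
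We comment on Theorem \ref{thm:rwm}, which is proved in Appendix \ref{app:rwm}.
\begin{enumerate}[(i)]
\item Some importance distribution has $\tau(\mu)<\infty$ if and only if $\nu$ has a second moment. The same threshold appears for radial polynomial tails in \cite{zhou}.
\item For Gaussian targets, the direct chain attains the lower bound up to a constant \cite{alpw}.
\end{enumerate}
\end{remark}

\subsection{Convergence of the base chain}
Theorem \ref{thm:rwm} does not claim that $K_\mu$ itself mixes quickly. If $\mu$ satisfies a Poincar\'e inequality with constant $P$, then it has exponential concentration \cite{gromov-milman}. When $w\le2$ this passes to $\nu$, so that
\begin{equation}\label{eq:exp-conc}
\nu\big(e^{|\bar g|/r}\big)\le2\qquad\text{for all bounded $1$-Lipschitz }g,
\end{equation}
with $r=C\sqrt P$. The next result is a dimension-free converse.

\begin{theorem}\label{thm:gap}
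Suppose Assumption \ref{a:curvature} holds on $\R^d$, and \eqref{eq:exp-conc} holds for some $r>0$. Set $R:=1+Lr^2$. For each $\eps\in(0,1]$ there is a window mixture $\mu=\mu_{m,\eps}$ such that
\[
\Var_\mu(g)\le\frac{CR^2}{\eps L}\,\mu(|\nabla g|^2)\qquad\text{for all smooth }g\in L^2(\mu).
\]
If Assumption \ref{a:smooth} holds, then moreover $K_\mu$ has spectral gap at least $c\,\eps/(dR^2)$.
\end{theorem}

\begin{remark}
We comment on Theorem \ref{thm:gap}, which is proved in Appendix \ref{app:rwm}.
\begin{enumerate}[(i)]
\item Replacing $L$ by $\max\{L,r^{-2}\}$ gives the Poincar\'e constant $C\eps^{-1}r^2(1+Lr^2)$.
\item A draw from $\mu$ which is kept with probability $w/(1+\eps)$ is a draw from $\nu$. The target is thus one rejection step away from a rapidly mixing chain, and that step rejects with probability below $\eps$.
\end{enumerate}
\end{remark}

\section{Constructing the importance distribution}\label{sec:greedy}

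In molecular simulation, bias potentials are often refined iteratively, using slow modes or committor functions learned from earlier runs \cite{bonati,kang}. We analyse an idealised scheme of this kind. It is a multiplicative weights method \cite{arora-hazan-kale}, and resembles the cut-matching game on graphs \cite{krv}.

Fix $\eps\in(0,1/2]$, and set
\[
B:=C_1\,d\,\kappa^2\,\eps^{-1}\log(1/\eps),
\]
where $C_1$ is a sufficiently large universal constant.

\begin{definition}
A measurable $g:\R^d\to[-1,1]$ is \emph{slow} for $\mu$ if $\Var_\nu(g)>\eps^2+B\,\cE_\mu(g)$.
\end{definition}

A typical example is the indicator of a metastable set with substantial mass.

\begin{algo}[Reweighting by slow observables]\label{alg:greedy}
Set $m_0:=\pi$. For $t=0,1,\dots$, do:
\begin{enumerate}[(1)]
\item Set $\mu_t:=\mu_{m_t,\eps}$. If no function is slow for $\mu_t$, stop and return $\mu_t$.
\item Choose any function $g_t$ which is slow for $\mu_t$, and set
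\[
m_{t+1}(\ud z)\propto e^{v_{g_t}(z)}\,m_t(\ud z).
\]
\end{enumerate}
\end{algo}

Note that $\mu_0=\nu$, and that \eqref{eq:no-harm} holds at every stage.

\begin{theorem}\label{thm:greedy}
Suppose Assumption \ref{a:smooth} holds and $\kappa<\infty$. However the functions $g_t$ are chosen, Algorithm \ref{alg:greedy} stops after at most
\[
C\big(\kappa^3\eps^{-2}+\kappa^2\eps^{-4}\big)
\]
updates. If Algorithm \ref{alg:is} is run with the returned $\mu$ and $X_0\sim\mu$, then for all $|f|\le1$ and $n\ge1$,
\begin{equation}\label{eq:mse}
\E\big[(E_n(f)-\nu(f))^2\big]\le\frac{8B}n+32\,\eps .
\end{equation}
\end{theorem}

\begin{remark}
We comment on Theorem \ref{thm:greedy}, which is proved in Appendix \ref{app:greedy}.
\begin{enumerate}[(i)]
\item The bound on the number of updates involves neither $d$ nor the number of modes.
\item A failed integration supplies the next slow function. If \eqref{eq:mse} fails for $\mu_t$ and some $f$ and $n$, the proof shows that $(3n)^{-1}\sum_{j<n}K_{\mu_t}^j(w\bar f)$ is slow for $\mu_t$. Up to scale, this is the expected weighted error as a function of the starting point.
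\end{enumerate}
\end{remark}

\section{Discussion and further considerations}\label{sec:discussion}

Our bounds count iterations of the chain and rounds of adaptation. They do not count the work needed to evaluate $\mu$ or to find a slow function. That work can be large, since locating all the modes of a target may take exponentially many density evaluations \cite{ge-lee-risteski}. The results show that once a good bias has been learned, a local sampler meets no further exponential obstruction. The bias need not be learned accurately. If a probability density satisfies $\mu'\ge\mu/a$, then $\cE_{\mu'}\ge\cE_\mu/a$, so the bound in Theorem \ref{thm:rwm}(i) loses only the factor $a$.

A gap between $\kappa$ and $\kappa^2$ remains in Corollary \ref{cor:intro}. Theorem \ref{thm:poincare}(ii) shows that an argument using only the curvature bound cannot close it. The example there is not Euclidean, and we have not determined the best exponent on $\R^d$. Also, the lower bound concerns the step size $\sigma^2=1/(Ld)$, and does not apply to proposals designed to jump between modes.

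The upper bounds use only two properties of RWM: its Dirichlet form is concave and homogeneous in the target, and it has a spectral gap on well-conditioned targets. The proofs of Theorems \ref{thm:rwm}(i) and \ref{thm:gap} apply to any reversible sampler with these properties, with $d$ replaced by its relaxation time on the windows.

\appendix

\section{Proofs for the Poincar\'e type inequality}\label{app:poincare}

In the first two subsections, $\pi$ is any probability satisfying Assumption \ref{a:curvature} with $L=2$. We assume $S:=S(\pi)<\infty$, and write $s:=1+S$.

\subsection{Paths of small entropy}
We use displacement convexity of the entropy in the following form; see \cite{mccann} for $\R^d$, and \cite{sturm} or \cite[Ch.~17]{villani} for manifolds. Let $\pi_0$ and $\pi_1$ be compactly supported probabilities with bounded densities with respect to $\pi$. Then there is a random constant speed geodesic $(Y_t)_{t\in[0,1]}$ with $Y_0\sim\pi_0$, $Y_1\sim\pi_1$ and $\E\dist(Y_0,Y_1)^2=W_2(\pi_0,\pi_1)^2$, whose marginals $\pi_t$ satisfy
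\begin{equation}\label{eq:displacement}
\KL(\pi_t\,|\,\pi)\le(1-t)\KL(\pi_0\,|\,\pi)+t\KL(\pi_1\,|\,\pi)+t(1-t)W_2(\pi_0,\pi_1)^2 .
\end{equation}

\begin{lemma}\label{lem:bridge}
Let $\pi(E_0),\pi(E_1)\ge\theta>0$. There is a probability $\beta$ with $\KL(\beta\,|\,\pi)\le4s/\theta$ such that every $C^1$ map $F:\X\to\R^k$ satisfies
\[
\inf_{z_0\in E_0,\,z_1\in E_1}|F(z_1)-F(z_0)|\le4\sqrt{S/\theta}\;\beta\big(\Gamma_F^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Set $D:=4\sqrt{S/\theta}$. For bounded $1$-Lipschitz $g$, the Cauchy--Schwarz inequality gives $|\pi(g\,|\,E_i)-\pi(g)|\le D/4$. By Kantorovich--Rubinstein duality, $\pi(\,\cdot\,|E_0)$ and $\pi(\,\cdot\,|E_1)$ have a coupling with mean distance at most $D/2$. Under it, the distance is at most $D$ with probability at least $1/2$. Condition on a compact subset of this event with probability at least $1/3$. The resulting marginals $\pi_0$ and $\pi_1$ are compactly supported, and
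\[
\pi_i\le3\,\pi(\,\cdot\,|E_i),\qquad W_2(\pi_0,\pi_1)\le D .
\]
Take $(Y_t)$ as above and set $\beta:=\int_0^1\pi_t\,\ud t$. By \eqref{eq:displacement} and convexity of $\KL$,
\[
\KL(\beta\,|\,\pi)\le\log(3/\theta)+D^2/4\le4s/\theta .
\]
Let $\delta$ be the infimum in the statement, and let $J:=\int_0^1\Gamma_F(Y_t)^{1/2}\ud t$. Almost surely $Y_i\in E_i$, and so $\delta\le\dist(Y_0,Y_1)\,J$. Taking square roots and then expectations, we get
\[
\delta\le\Big(\E\sqrt{\dist(Y_0,Y_1)\,J}\Big)^2\le\E[\dist(Y_0,Y_1)]\;\E[J]\le D\,\beta\big(\Gamma_F^{1/2}\big).\qedhere
\]
\end{proof}

\subsection{From real to vector-valued functions}
The next lemma is the main estimate. Its constants depend neither on $k$ nor on the dimension of $\X$. Part (ii) is used only in Appendix \ref{app:greedy}.

\begin{lemma}\label{lem:core}
Let $F:\X\to\R^k$ be $C^1$, with $F$ and $\Gamma_F$ bounded.
\begin{enumerate}[(i)]
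\item We have $\Var_\pi(F)\le C\,S\,s\,\sup\Gamma_F$.
\item If $F(\X)$ has diameter at most $\Delta$ and $\log\pi(e^{\Gamma_F/4})\le\Lambda$, then for all $\theta\in(0,1/2]$,
\[
\Var_\pi(F)\le\theta\Delta^2+Cs^2\big[s+\theta^{-1}+\Lambda\log(1/\theta)\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
p:=32s,\qquad\Gamma_*:=\sup\{\beta(\Gamma_F):\KL(\beta\,|\,\pi)\le p\},\qquad\eta^2:=1024\,S\,p\,\Gamma_* .
\]
We first show that some $a\in F(\X)$ satisfies
\begin{equation}\label{eq:ball}
\pi(|F-a|\le4\eta)\ge1/4 .
\end{equation}

Let $\gamma\sim\mathcal N(0,I_k)$ and $f_\gamma:=\gamma\cdot F$. Write $|\nabla f_\gamma|^2=\chi_\gamma\Gamma_F$, with $\chi_\gamma:=0$ where $\Gamma_F=0$. At each point, $|\nabla f_\gamma|^2$ is a nonnegative quadratic form in $\gamma$ with trace $\Gamma_F$. Where $\Gamma_F>0$, the variable $\chi_\gamma$ is therefore a convex combination of squares of standard normals. Jensen's inequality gives $\E\,e^{\chi_\gamma/4}\le\sqrt2$ at every point.

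Call $\gamma$ \emph{good} if $\pi(e^{\chi_\gamma/4})\le15$. By Fubini's theorem and Markov's inequality, $\gamma$ is good with probability at least $9/10$. For good $\gamma$, and for every $\beta$ with $\KL(\beta\,|\,\pi)\le p$, inequality \eqref{eq:entropy} gives $\beta(\chi_\gamma)\le4(p+\log15)\le8p$. Hence
\[
\beta(|\nabla f_\gamma|)^2\le\beta(\chi_\gamma)\,\beta(\Gamma_F)\le8p\,\Gamma_* .
\]
This bound is uniform in $\beta$, so $\beta$ may be chosen depending on $\gamma$.

Fix a good $\gamma$, and let $q_-\le q_+$ be quantiles of $f_\gamma$ under $\pi$ at levels $1/8$ and $7/8$. Apply Lemma \ref{lem:bridge} to $f_\gamma$ and the sets $\{f_\gamma\le q_-\}$ and $\{f_\gamma\ge q_+\}$, with $\theta=1/8$. This gives $(q_+-q_-)^2\le128S\cdot8p\,\Gamma_*=\eta^2$. The interval $[q_-,q_+]$ has probability at least $3/4$. Consequently, if $Z,Z'\sim\pi$ and $\gamma$ are independent,
\[
\P\big(|\gamma\cdot(F(Z)-F(Z'))|\le\eta\big)\ge\frac9{10}\cdot\frac9{16}>\frac12 .
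\]
On the other hand, $\P(|\gamma\cdot y|\le\eta)\le1/5$ for any fixed $y$ with $|y|>4\eta$. It follows that $\P(|F(Z)-F(Z')|\le4\eta)\ge3/10$. Fixing a suitable value of $Z'$ proves \eqref{eq:ball}.

Now set $\varphi:=|F-a|$, so that $\Var_\pi(F)\le\pi(\varphi^2)$.

For (i), we may assume $\sup\Gamma_F=1$. Then $\Gamma_*\le1$, and $\varphi$ is $1$-Lipschitz, so that $\Var_\pi(\varphi)\le S$. By \eqref{eq:ball} and Chebyshev's inequality, $\pi(\varphi)\le4\eta+2\sqrt S$. Thus
\[
\pi(\varphi^2)\le S+(4\eta+2\sqrt S)^2\le CSs .
\]

For (ii), inequality \eqref{eq:entropy} gives $\beta(\Gamma_F)\le4[\KL(\beta\,|\,\pi)+\Lambda]$ for all $\beta$. In particular, $\eta^2\le Cs^2(s+\Lambda)$. Let $Q(u):=\sup\{t:\pi(\varphi\ge t)\ge u\}$, so that $\pi(\varphi\ge Q(u))\ge u$ and $\pi(\varphi^2)=\int_0^1Q(u)^2\ud u$. For $u\le1/4$, Lemma \ref{lem:bridge} applied to $F$ and the sets $\{\varphi\le4\eta\}$ and $\{\varphi\ge Q(u)\}$ yields
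\[
Q(u)^2\le32\eta^2+C\,\frac su\Big(\frac su+\Lambda\Big).
\]
Since $Q$ is nonincreasing, this holds for all $u\in(0,1)$ after enlarging $C$. Integrate it over $[\theta,1]$, and use $Q\le\Delta$ on $(0,\theta)$.
\end{proof}

\subsection{Choosing the measure}
We use a standard minimax argument. Let $\X^*$ be the one-point compactification of $\X$, with $\X^*:=\X$ if $\X$ is compact.

\begin{lemma}\label{lem:minimax}
Let $\Phi$ be a family of continuous functions on $\X^*$. Suppose that every finite combination of them with nonnegative coefficients has a nonnegative supremum on $\X$. If $\X$ is not compact, suppose also that $\phi(\infty)\le0$ for all $\phi\in\Phi$, with strict inequality for some $\phi$. Then there is a probability $m$ on $\X$ with $m(\phi)\ge0$ for all $\phi\in\Phi$.
\end{lemma}

\begin{proof}
Fix $\phi_1,\dots,\phi_k\in\Phi$. As $m$ ranges over the probabilities on $\X^*$, the vectors $(m(\phi_i))_i$ form a compact convex set. If this set missed $[0,\infty)^k$, a separating hyperplane would give $\lambda_i\ge0$ with $\max\sum_i\lambda_i\phi_i<0$, contrary to the hypothesis.

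The weakly compact sets $\{m:m(\phi)\ge0\}$ therefore have the finite intersection property, and so they have a common element $m$. By the last hypothesis, $m(\X)>0$, and conditioning $m$ on $\X$ preserves the inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poincare}(i)]
Rescale the metric so that $L=1$. For $g\in C_c^\infty(\X)$, set $\phi_g:=A|\nabla g|^2-\Var_\nu(g)$. Given $\lambda_i\ge0$, the map $G:=(\sqrt{\lambda_i}\,g_i)_i$ satisfies
\[
\sum_i\lambda_i\phi_{g_i}=A\,\Gamma_G-\Var_\nu(G).
\]
By Lemma \ref{lem:core}(i) applied to $\nu$, this has a nonnegative supremum when $A=CS(1+S)$. Lemma \ref{lem:minimax} provides $m$.
\end{proof}

\section{Proofs for random walk Metropolis}\label{app:rwm}

In this appendix and the next, we rescale $\R^d$ so that $L=1$. Then $\sigma^2=1/d$ and $\kappa=1+S(\nu)$, and $\pi$ is the law of $Z=X+\xi/\sqrt2$.

\subsection{Properties of the windows}
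If $\nabla^2V\succeq-I$, then $-\log\rho_z$ has Hessian at least $I$. The Brascamp--Lieb inequality \cite{brascamp-lieb} gives
\begin{equation}\label{eq:bl}
v_g(z)\le\rho_z(|\nabla g|^2),\qquad\Cov(\rho_z)\preceq I .
\end{equation}
Under Assumption \ref{a:smooth}, this Hessian is also at most $3I$. By \cite[Thm.~1]{alpw}, RWM for a potential with Hessian between $\alpha I$ and $\ell I$ has spectral gap at least $10^{-4}\alpha\sigma^2e^{-2\ell d\sigma^2}$. Hence
\begin{equation}\label{eq:local-gap}
v_g(z)\le Cd\,\cE_{\rho_z}(g),\qquad g\in L^2(\rho_z).
\end{equation}

\begin{lemma}\label{lem:windows}
Suppose $\nabla^2V\succeq-I$.
\begin{enumerate}[(i)]
\item The measure $\pi$ satisfies Assumption \ref{a:curvature} with constant $2$, and $S(\pi)\le S(\nu)+1/2$. If $\nu$ satisfies \eqref{eq:exp-conc} with $r$, then $\pi$ satisfies it with $r+2$.
\item Let $G:\R^d\to\R^k$ be bounded and measurable. Then $F(z):=\rho_z(G)$ is smooth, and
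\[
\Gamma_F\le4v_G,\qquad\Var_\nu(G)=\pi(v_G)+\Var_\pi(F).
\]
\item If $g\in C_c(\R^d)$, then $\rho_z(g)\to0$ and $v_g(z)\to0$ as $|z|\to\infty$.
\item Each $\mu=\mu_{m,\eps}$ has a positive continuous density, and
\[
\frac\eps{1+\eps}\,m(v_g)\le\mu(|\nabla g|^2)\qquad\text{for smooth }g\in L^2(\mu).
\]
Under Assumption \ref{a:smooth}, the left side is at most $Cd\,\cE_\mu(g)$ for all $g\in L^2(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The windows form an exponential family, $\rho_z(x)\propto\nu(x)e^{-|x|^2}e^{2z\cdot x}$, so we may differentiate in $z$ under the integral.

(i) We have $-\nabla^2\log\pi(z)=2I-4\Cov(\rho_z)\succeq-2I$. For bounded $1$-Lipschitz $g$, the function $\tilde g(x):=\E\,g(x+\xi/\sqrt2)$ is $1$-Lipschitz, and
\[
g(Z)-\pi(g)=N+[\tilde g(X)-\nu(\tilde g)],\qquad N:=g(Z)-\tilde g(X).
\]
The two terms are uncorrelated, and $\E N^2\le1/2$ by the Gaussian Poincar\'e inequality. This bounds $S(\pi)$. Gaussian concentration gives $\E\,e^{|N|}\le2e^{1/4}\le4$, and hence $\E\,e^{|N|/2}\le2$. The last claim follows by convexity of the exponential.

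(ii) For a unit vector $e$, we have $e\cdot\nabla F_i(z)=2\Cov_{\rho_z}(g_i,e\cdot x)$. By \eqref{eq:bl}, this is at most $2v_{g_i}(z)^{1/2}$. The identity is the law of total variance.

(iii) Let $g$ vanish outside $\{|x|\le a\}$. The unnormalised mass of this ball is at most $e^{2a|z|}$. That of the unit ball centred at $(a+2)z/|z|$ is at least $c_ae^{2(a+1)|z|}$, where $c_a>0$ does not depend on $z$. Thus $\rho_z(|x|\le a)\to0$.

(iv) The function $e^{|x|^2}\nu(x)^{-1}\int\rho_z(x)\,m(\ud z)$ is the Laplace transform of a positive measure. It is convex and finite almost everywhere, and hence it is finite and continuous everywhere. Next, $\mu\ge\frac\eps{1+\eps}\int\rho_z\,m(\ud z)$. The first inequality now follows from \eqref{eq:bl}. Since the minimum of two integrals is at least the integral of the minimum, \eqref{eq:dirichlet} gives
\[
\cE_\mu(g)\ge\frac\eps{1+\eps}\int\cE_{\rho_z}(g)\,m(\ud z),
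\]
as in the decomposition arguments of \cite{madras-randall,qin}. We conclude by \eqref{eq:local-gap}.
\end{proof}

By part (i), Lemma \ref{lem:core} applies to $\pi$ with $s\le2\kappa$.

\subsection{The asymptotic variance}

\begin{proof}[Proof of Theorem \ref{thm:rwm}(i)]
Let $G$ be bounded, and let $F(z)=\rho_z(G)$. Besides Lemma \ref{lem:core}(i), we have the elementary bound
\[
\Var_\pi(F)=\tfrac12\E|F(Z)-F(Z')|^2\le\tr\Cov(\pi)\sup\Gamma_F\le d\,S(\pi)\sup\Gamma_F,
\]
where $Z'$ is an independent copy of $Z$. Together with Lemma \ref{lem:windows}(ii), these give
\[
\Var_\nu(G)\le A\sup_zv_G(z),\qquad A:=C\kappa\min\{\kappa,d\}.
\]
By this and Lemma \ref{lem:windows}(iii), the functions $\phi_g:=Av_g-\Var_\nu(g)$, for $g\in C_c(\R^d)$, satisfy the hypotheses of Lemma \ref{lem:minimax}. We obtain a probability $m$ with $\Var_\nu(g)\le A\,m(v_g)$ for all $g\in C_c(\R^d)$.

Let $\mu=\mu_{m,\eps}$. Both sides of the last inequality are bounded quadratic forms on $L^2(\mu)$, so it extends to $L^2(\mu)$ by density. Lemma \ref{lem:windows}(iv) then gives $\Var_\nu(g)\le C\eps^{-1}dA\,\cE_\mu(g)$, and Lemma \ref{lem:tau}(i) finishes the proof.
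\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rwm}(ii)]
For every $\mu$, formula \eqref{eq:dirichlet} implies
\begin{equation}\label{eq:increment}
\cE_\mu(g)\le\tfrac12\sup_x\E\big[(g(x+\sigma\xi)-g(x))^2\big].
\end{equation}
Let $g_0$ be bounded and $1$-Lipschitz. We smooth it by setting $F(z):=\rho_z(g_0)$ and $g(x):=\E\,F(x+\xi/\sqrt2)$. By \eqref{eq:bl} we have $v_{g_0}\le1$, and so $|\nabla F|\le2$ and $|\nabla g|\le2$. The law of total variance, used twice, gives
\[
\Var_\nu(g)\ge\Var_\pi(F)-2\ge\Var_\nu(g_0)-3 .
\]

Gaussian integration by parts shows that $\tr\nabla^2g(x)=\sqrt2\,\E[\xi\cdot\nabla F(x+\xi/\sqrt2)]$, which is at most $2\sqrt{2d}$ in absolute value. By the heat equation, $|\E\,g(x+\sigma\xi)-g(x)|\le\sigma^2\sqrt{2d}$. The variance of $g(x+\sigma\xi)$ is at most $4\sigma^2$. Thus \eqref{eq:increment} gives $\cE_\mu(g)\le3/d$. By Lemma \ref{lem:tau}(ii), and a supremum over $g_0$,
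\[
\tau(\mu)\ge d\,(S(\nu)-3)/3 .
\]

Next, the Hessian of $-\log\rho_z$ is at most $3I$, so the Cram\'er--Rao inequality gives $\Var_{\rho_z}(x_1)\ge1/3$. Hence $\Var_\nu(x_1)\ge1/3$. Applying Lemma \ref{lem:tau}(ii) and \eqref{eq:increment} to truncations of $x_1$, we get $\tau(\mu)\ge2d/3$.

The first bound is at least $d\kappa/9$ when $S(\nu)\ge5$, and the second is at least $d\kappa/9$ when $S(\nu)\le5$.
\end{proof}

\subsection{The spectral gap}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By \eqref{eq:exp-conc} we have $S(\nu)\le2r^2$, and so $\kappa\le2R$. Set $b:=\eps^{-1/2}\ge1$ and $A:=C_2b^2R^2$, where $C_2$ is a large universal constant. For $g\in C_c(\R^d)$, define
\[
\phi_g(z):=A\,v_g(z)-\rho_z(\bar g)^2-b^2\Var_\nu(g).
\]
By Lemma \ref{lem:windows}(iii), $\phi_g(\infty)=-\nu(g)^2-b^2\Var_\nu(g)$.

We check the remaining hypothesis of Lemma \ref{lem:minimax} by contradiction. If it fails, then after centring and scaling there is a bounded $G$ with $\nu(G)=0$ and $\Var_\nu(G)=1$ such that, with $F(z)=\rho_z(G)$,
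\[
A\,v_G\le W^2\quad\text{on }\R^d,\qquad W:=(b^2+|F|^2)^{1/2}.
\]
Since $\pi(W^2)\le b^2+1\le2b^2$, we have $\pi(v_G)\le1/2$. Therefore $\Var_\pi(F)\ge1/2$.

Set $\alpha:=2/\sqrt A$. Then $\Gamma_F\le\alpha^2W^2$, and so $\log W$ is bounded and $\alpha$-Lipschitz. Let $W_0:=\exp\pi(\log W)$, which is at most $\sqrt2\,b$ by Jensen's inequality. Let $\lambda:=\alpha(r+2)$, which is at most $1/2$ for large $C_2$. By Lemma \ref{lem:windows}(i), the function $Y:=|\log(W/W_0)|/\lambda$ satisfies $\pi(e^Y)\le2$.

Consider the rescaled map $\tilde F:=W_0F/W$. The Jacobian of $y\mapsto y/(b^2+|y|^2)^{1/2}$ has operator norm at most $(b^2+|y|^2)^{-1/2}$. Hence $\Gamma_{\tilde F}\le\alpha^2W_0^2$, and Lemma \ref{lem:core}(i) gives
\[
\Var_\pi(\tilde F)\le CR^2\alpha^2b^2 .
\]
Moreover, by convexity of the exponential,
\[
|F-\tilde F|\le|W-W_0|\le W_0(e^{\lambda Y}-1)\le2\lambda W_0e^{Y/2},
\]
so that $\pi(|F-\tilde F|^2)\le16\lambda^2b^2\le CR\,\alpha^2b^2$. Combining the two bounds, we get $1/2\le\Var_\pi(F)\le C/C_2$. This is false for large $C_2$.

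Lemma \ref{lem:minimax} now provides $m$ with $m(\phi_g)\ge0$ for all $g\in C_c(\R^d)$. For $\mu=\mu_{m,\eps}$, it follows that
\begin{align*}
\Var_\mu(g)\le\mu(\bar g^2)
&=\frac\eps{1+\eps}\Big[b^2\Var_\nu(g)+\int\rho_z(\bar g)^2\,m(\ud z)+m(v_g)\Big]\\
&\le(A+1)\,\frac\eps{1+\eps}\,m(v_g).
\end{align*}
This extends to $L^2(\mu)$ by density. Both claims then follow from Lemma \ref{lem:windows}(iv).
\end{proof}

\section{Proofs for the iterative construction}\label{app:greedy}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
Suppose that $T\ge1$ updates have been made. Set
\[
G:=(g_0,\dots,g_{T-1}),\qquad\Sigma:=\Var_\nu(G),\qquad\Lambda:=\log\pi(e^{v_G}).
\]
Each $g_t$ is slow for $\mu_t$, so $\Sigma>T\eps^2$. Slowness and Lemma \ref{lem:windows}(iv) also give
\[
m_t(v_{g_t})\le\frac{Cd}\eps\,\cE_{\mu_t}(g_t)\le\frac{C\Var_\nu(g_t)}{C_1\kappa^2\log(1/\eps)} .
\]
The normalising constants in Algorithm \ref{alg:greedy} telescope, and $e^v\le1+2v$ for $v\in[0,1]$. Therefore
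\begin{equation}\label{eq:potential}
\Lambda=\sum_{t<T}\log m_t(e^{v_{g_t}})\le2\sum_{t<T}m_t(v_{g_t})\le\frac{C\,\Sigma}{C_1\kappa^2\log(1/\eps)} .
\end{equation}

Let $F(z)=\rho_z(G)$. Its range has diameter at most $2\sqrt T$, and $\Gamma_F/4\le v_G$. Also, $\pi(v_G)\le\Lambda$ by Jensen's inequality. Lemma \ref{lem:windows}(ii), and Lemma \ref{lem:core}(ii) with $\theta=\eps^2/16$, give
\[
\Sigma\le\frac{T\eps^2}4+C\kappa^2\big[\kappa+\eps^{-2}+\Lambda\log(1/\eps)\big].
\]
The first term on the right is at most $\Sigma/4$. By \eqref{eq:potential}, so is the term containing $\Lambda$, once $C_1$ is large enough. Hence $T\eps^2<\Sigma\le C(\kappa^3+\kappa^2\eps^{-2})$, which bounds the number of updates.

We turn to \eqref{eq:mse}. Let $h:=w\bar f$ and $g:=n^{-1}\sum_{j=0}^{n-1}K_\mu^jh$, and set $y:=\mu(hg)$. Note that $|h|\le3$, and so $|g|\le3$. Since $K_\mu$ is positive, $y\ge0$ and
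\[
\cE_\mu(g)=\frac1n\,\mu\big(g\,(1-K_\mu^n)h\big)\le\frac yn,\qquad
\E\Big[\Big(\frac1n\sum_{k=1}^nh(X_k)\Big)^2\Big]\le2y .
\]
We have $y=\Cov_\nu(f,g)$, and $g/3$ is not slow for $\mu$. Thus
\[
y^2\le\Var_\nu(g)\le9\eps^2+By/n,
\]
and so $y\le3\eps+B/n$.

Finally, let $\hat w:=n^{-1}\sum_{k=1}^nw(X_k)$. The variable $1+\eps-\hat w$ is nonnegative with mean $\eps$, so $\P(\hat w<1/2)\le2\eps$. The error $E_n(f)-\nu(f)$ equals $(n\hat w)^{-1}\sum_kh(X_k)$, and it is always at most $2$ in absolute value. Its mean square is therefore at most $8y+8\eps\le8B/n+32\eps$.
\end{proof}

\section{Examples of the extremes}\label{app:examples}

\subsection{Slow direct chains}
Let $\nu$ be the product of a density $\nu_1$ on $\R$ and $d-1$ standard Gaussians, and take $L=1$. Conditioning on $x_1$ shows that $\Var_\nu(x_1)\le S(\nu)\le\Var_\nu(x_1)+1$.

For a double well, fix an even $U\in C^2(\R)$ with $|U''|\le1$ and $U(0)>\min U$, growing at least linearly. Let $\nu_1(x_1)\propto e^{-a^2U(x_1/a)}$ with $a$ large. By Laplace's method, $\kappa$ is of order $a^2$, and $\nu(|x_1|\le ca)\le Ce^{-ca^2}$. Let $g$ be $x_1$ clipped to $[-1,1]$. Then $\Var_\nu(g)\ge1/2$, while
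\[
\cE_\nu(g)\le\tfrac12\sigma^2\,\E\big[\xi_1^2\,\mathbf 1\{|X_1|\le1+|\xi_1|\}\big]\le Ce^{-ca^2}/d,
\]
where $X_1\sim\nu_1$ is independent of $\xi_1$. Lemma \ref{lem:tau}(ii) gives $\tau(\nu)\ge c\,d\,e^{c\kappa}$.

For a heavy tail, let $\nu_1(x_1)\propto(1+x_1^2/4)^{-2}$. Assumption \ref{a:smooth} holds with $L=1$, and $\Var_\nu(x_1)=4$, so $\kappa\le6$. Let $g$ be $(x_1-t)/t$ clipped to $[0,1]$. For large $t$, we have $\Var_\nu(g)\ge ct^{-3}$ and, as above, $\cE_\nu(g)\le Ct^{-5}$. Hence $\tau(\nu)=\infty$.

\subsection{Sharpness of the quadratic bound}

\begin{proof}[Proof of Theorem \ref{thm:poincare}(ii)]
We thicken a net of the torus $\R^k/\Z^k$ into a manifold, for large $k$.

\emph{The net.} Let $\cL\supset\Z^k$ be a maximal lattice whose nonzero vectors have length at least $1$. By a classical argument of Rogers, its covering radius $\varrho$ is at most $3/2$. Indeed, if some $x\in\cL/3$ had $\dist(x,\cL)\ge1$, then $\cL\cup(\cL+x)\cup(\cL-x)$ would be a larger such lattice. Hence $\varrho\le1+\varrho/3$.

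Let $\mathbf Y:=\cL/\Z^k$ and $\mathbf E:=\{e\in\cL:0<|e|\le4\}$. Comparing volumes gives $|\mathbf E|\le9^k$. Distinct points of $\mathbf Y$ at torus distance $\ell\ge1$ are joined by at most $2\ell$ steps from $\mathbf E$. To see this, cut the segment between them into $\lceil\ell\rceil$ equal parts and round the division points to $\cL$.

\emph{The manifold.} For $n=Ck$, the unit sphere $\mathbb S^n$ contains $|\mathbf E|$ points at mutual distance at least $1$. Remove the balls of radius $1/4$ around them, and label the holes by $\mathbf E$. Take one copy of this punctured sphere for each $y\in\mathbf Y$. Join hole $e$ of copy $y$ to hole $-e$ of copy $y+e$ by a neck $[0,1]\times\mathbb S^{n-1}$, with metric $\ud t^2+\psi(t)^2g_{\mathbb S^{n-1}}$. Here $\psi$ is a fixed smooth positive function, with $\psi(1-t)=\psi(t)$ and $\psi(t)=\sin(1/4-t)$ near $t=0$.

This defines a compact connected manifold $\X$, and we let $\nu$ be its normalised volume. On a neck, the sectional curvatures lie between $-\psi''/\psi$ and $(1-\psi'^2)/\psi^2$. So Assumption \ref{a:curvature} holds with $L=Ck$.

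Divide $\X$ into cells, each consisting of a punctured sphere and its adjacent half-necks. The cells have equal volume. They have diameter at most $C$, because going around a hole lengthens a path by a bounded factor. We may couple $X\sim\nu$ with a uniform point $X'$ of the torus so that the label of the cell of $X$ is a nearest point of $\mathbf Y$ to $X'$. This label is then within $3/2$ of $X'$.

\emph{The spread constant.} Let $g$ be $1$-Lipschitz on $\X$. Evaluating $g$ at one point of each cell gives a $C$-Lipschitz function on $\mathbf Y$. Extend it to a $C$-Lipschitz function $\tilde g$ on the torus. Then $|g(X)-\tilde g(X')|\le C$. The torus has Poincar\'e constant below $1$, and so $S(\nu)\le C$.

\emph{The lower bound.} Let $\iota:\R/\Z\to\R^2$ be the constant speed parametrisation of the unit circle, and set $\Psi(y):=(\iota(y_1),\dots,\iota(y_k))$. This map is $C$-Lipschitz, and $\Var(\Psi(X'))=k$. Define $G:=\Psi(y)$ on the punctured sphere $y$. On each neck, let $G$ move from $\Psi(y)$ to $\Psi(y+e)$ along the segment between them, following a fixed smooth step function of $t$.

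Then $\Gamma_G\le C$ and $|G(X)-\Psi(X')|\le C$, so that $\Var_\nu(G)\ge k/2$ for large $k$. Summing \eqref{eq:two-measure} over the coordinates of $G$, we get $A\ge ck$ for every $m$. Since $S\le C$ and $L=Ck$, this gives $A\ge cS(1+LS)$. Finally, part (i) implies $ck\le CS(1+LS)$, and so $LS\to\infty$ as $k\to\infty$.
\end{proof}

\end{document}
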